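\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.2cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[square,authoryear]{natbib}
\newtheorem{theo}{Theorem}
\newtheorem{cor}[theo]{Corollary}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{assp}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\Pol}{\mathcal{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Inf}{Inf}
\DeclareMathOperator{\Var}{Var}

\title{\bf How much of the sample must be read to estimate a sparse conditional density?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract:} We estimate an $s$-H\"older conditional density on $[0,1]^d$ from an $n$-sample. The response has fixed dimension $d_2$ and depends on a fixed number $k\geq2$ of unknown covariates; put $r=k+d_2$. A procedure may read, on average, only $B$ of the $nd$ entries of the sample, and it chooses them sequentially. For uniform covariates, large $d\geq\log n$ and $\max(n,d^{1+\kappa})\leq B\leq nd$ with $\kappa>0$ fixed, we prove that the minimax rates in probability are
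\[
\Big(\frac{\log d}{n}\Big)^{\frac{s}{2s+r}}+\Big(\frac{d\log d}{B}\Big)^{\frac{s}{2s+k}}\ \text{ at a point},\qquad
n^{-\frac{s}{2s+r}}+\Big(\frac{d\sqrt{\log d}}{B}\Big)^{\frac{2s}{4s+k}}\ \text{ in }L_2 .
\]
The upper bounds extend to dependent covariates under boundedness conditions. At a point their law may be unknown, with $\log(nd)$ in place of $\log d$. For uniform covariates, a scalar response and $d$ between $\log n$ and a power of $n$, the full-data pointwise rate can be reached in expected time $O(n)$, the time needed to read the relevant columns alone, if and only if $d=O((n/\log n)^{1/(2s+r)})$. The algorithm does not know $k$ and needs only an upper bound on $s$. The lower bounds apply to all algorithms and use no hardness conjecture.

\section{Introduction}

\subsection{Motivations}
We observe $n$ independent copies of a couple $(X,Y)$ of joint dimension $d$, and we want to estimate the conditional density $f$ of $Y$ given $X$. When $X$ has many components and few of them matter, one would like the others to cost nothing. \citet{N18} describes as ideal a procedure which is handed all the variables, and which is nevertheless as accurate and as fast as one which is handed only the relevant ones.

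The requirement on accuracy has been studied at length. The requirement on speed is of a different nature. The sample has $nd$ entries, while the relevant columns have $O(n)$. As soon as $d$ grows, an ideal procedure has to locate the relevant variables while reading a vanishing fraction of its input. This paper determines when that is possible, and what accuracy remains available when it is not.

The same question arises when the entries are expensive to obtain. In likelihood-free Bayesian inference, for instance, $Y$ is a simulated parameter and $X$ is a long list of summary statistics, each of which has to be computed.

\subsection{Existing methodologies}
The greedy algorithm \textsc{Rodeo} was introduced for regression by \citet{LW08} and for densities by \citet{LLW07}. \citet{N18} combines it with the kernel estimators of \citet{BLR16}. The resulting method, \textsc{CDRodeo}, reaches the sparse pointwise rate up to logarithms in time $O(dn+rn\log n)$, where $r$ is the number of relevant components. It assumes a known regularity and non-vanishing derivatives. \citet{NLR21} adapt to a regularity $s>1$ in time $O(dn\log n)$, under a monotonicity condition on the expected derivatives of the estimator. Both works treat $d$ as fixed, need the density of $X$ to be known or estimated at an almost parametric rate, and read the whole sample. For regression in growing dimension with the whole sample available, see \citet{BL08}, \citet{CD12} and \citet{YT15}.

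Learning from a few attributes of each observation goes back to \citet{BD98}, and \citet{CSS11} give upper and lower bounds for linear predictors. The observation model closest to ours is that of \citet{CLS14}, who detect Gaussian correlations under a global budget of entries. Their lower bound rests on averaging the number of measurements of each column. It contains no logarithm of the dimension, and they ask whether it is loose when the correlated set is arbitrary. We know of no published minimax rate under such a budget for conditional densities.

\subsection{Our strategy and contributions}
We assume that $f$ is $s$-H\"older on the unit cube and depends there on $k$ covariates, which may interact arbitrarily. We write $d_2$ for the dimension of $Y$ and $r=k+d_2$. These parameters are fixed, while $n$, $d$ and the budget $B$ of entries vary.

Our strategy uses a feature of conditional densities: the response is a variable in which we already know that we must localize. We read the responses first, and we open a row only if its response falls in a small window. The contributions are the following.
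\begin{enumerate}
\item[(i)] \emph{Exact rates under a budget.} For uniform covariates, $k\geq2$ and the range of $(n,d,B)$ given in the abstract, we find the pointwise and $L_2$ minimax rates, logarithms included (Corollary~\ref{cRates}). In both cases the term due to the budget does not involve $d_2$. In $L_2$ it has the exponent of nonparametric testing.
\item[(ii)] \emph{The range of the ideal procedure.} For uniform covariates, $k\geq 2$, a scalar response and $\log n\leq d\leq n^{O(1)}$, the full-data pointwise rate is attainable in time $O(n)$ exactly when $d=O((n/\log n)^{1/(2s+r)})$. We also find the optimal trade-off between time and error in a range extending past this threshold (Corollary~\ref{cIdeal}). The algorithm adapts to $k$, and to $s$ below a given bound. It needs no condition on the size or monotonicity of derivatives.
\item[(iii)] \emph{Unknown design.} The pointwise bound in terms of entries read holds, with $\log(nd)$ for $\log d$, when the law of $X$ is unknown and only its $2k$-dimensional marginal densities are bounded above and below (Theorem~\ref{tUnknown}). Here $s$ and $k$ are known. No auxiliary sample and no regularity of the design are needed.
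\item[(iv)] \emph{A lower bound for sequential reading.} Attaching each likelihood factor to the first visit of a row makes the centred likelihood ratios of different relevant sets exactly orthogonal, whatever the reading strategy (Lemma~\ref{lRead}). This yields the logarithms in (i).
\end{enumerate}

Several ingredients are borrowed. Selecting rows by their response is the principle of case-control sampling \citep{FH14}. Soft thresholding along a path of bandwidths follows \citet{LW08} and \citet{D95}. We test variables by redrawing them, as in \citet{CFJL18}, and we share the budget between windows by a form of Levin's work investment strategy \citep{G17}. The testing exponent and the random-sign prior are due to Ingster \citep{IS03}. With full data, selection of variables at testing rates appears in \citet{CD12} and, for Boolean functions, in \citet{BHK25}.

\subsection{Overview}
Section~\ref{sMethod} presents the cost model and the algorithms. Section~\ref{sResults} gives the assumptions, the rates and the running times. The proofs are in Section~\ref{sProofs}.

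\section{The response-first method}\label{sMethod}
Let $(X_i,Y_i)$, $i=1,\dots,n$, be i.i.d.\ in $[0,1]^{d_1}\times[0,1]^{d_2}$, with $d=d_1+d_2$. For $T\subset\{1,\dots,d_1\}$ we write $x_T=(x_j)_{j\in T}$. The densities of $X$ and $X_T$ are $f_X$ and $f_{X_T}$. The norms $\|\cdot\|_q$ and the product $\langle\cdot,\cdot\rangle$ refer to the Lebesgue measure.

\paragraph{Procedures and their cost.}
The sample is a table with $n$ rows and $d$ columns. A \emph{procedure} reads entries one at a time. It chooses each of them as a measurable function of the values already seen and of an independent randomization, and it ends by returning an estimate. Its \emph{cost} is the expected number of entries read. Its \emph{time} is the expected number of elementary operations on real numbers, memory accesses and readings included. The time is thus at least the cost.

\paragraph{Kernel estimators.}
Fix an integer $p\geq1$. For a dyadic bandwidth $h\in\{1,\frac12,\frac14,\dots\}$, cut $[0,1]$ into intervals of length $h$, and let $I_h(u)$ be the one containing $u$. Let $K_h(u,v)$ be the kernel of the orthogonal projection onto the functions which are polynomial of degree less than $p$ on each interval. It vanishes unless $v\in I_h(u)$, and the Legendre basis gives
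\begin{equation}\label{eK}
\int K_h(u,v)\,dv=1,\qquad |K_h|\leq\frac{p^2}{h},\qquad \int K_h(u,v)^2dv\leq\frac{p^2}{h},\qquad\int|K_h(u,v)|\,dv\leq p .
\end{equation}
For vector arguments, $K_h$ and $I_h$ denote products over the coordinates. We also write $K_h$ for the projection itself.

\paragraph{Estimation at a point.}
Let $w=(x,y)\in[0,1]^d$ and $n\leq B\leq nd$. Let $b_0$ be the largest dyadic bandwidth with $b_0^{d_2}\leq B/(nd)$. Put $b_h=\min(h,b_0)$ and $N_h=nb_h^{d_2}$, so that
\begin{equation}\label{eN}
2^{-d_2}\min(nh^{d_2},B/d)\leq N_h\leq\min(nh^{d_2},B/d).
\end{equation}
For sets $U$ and $T$ of covariates, consider the estimators of \citet{BLR16} and their alternating sums:
\[
\hat f_{U,h}=\frac1n\sum_{i=1}^n\frac{K_{b_h}(y,Y_i)\,K_h(x_U,X_{iU})}{f_X(X_i)},\qquad
\hat\theta_{T,h}=\sum_{U\subset T}(-1)^{|T\setminus U|}\hat f_{U,h}.
\]
They involve only the rows with $Y_i\in I_{b_0}(y)$. The statistic $\hat\theta_{T,h}$ is centred as soon as $T$ contains an irrelevant covariate. It takes the place of the derivatives used by \textsc{Rodeo}, and it also sees pure interactions.

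\begin{algorithm}[H]
\caption{Estimation of $f(w)$ (tuning in Section~\ref{sTuning})}\label{aPoint}
\begin{enumerate}
\item Read the responses. Read the covariates of the rows with $Y_i\in I_{b_0}(y)$.
\item For each $j\geq0$, each $T$ of size $j$ and each $h$ in a path of bandwidths $\HH_j$ starting at $H_j$, compute $Z_{T,h}=\hat\theta_{T,h}-\hat\theta_{T,2h}$ if $h<H_j$, and $Z_{T,h}=\hat\theta_{T,h}$ if $h=H_j$.
\item Return $\hat f(w)=\sum_{T,h}\operatorname{sign}(Z_{T,h})\,(|Z_{T,h}|-2\lambda_{|T|,h})_+$.
\end{enumerate}
\end{algorithm}

\paragraph{Estimation in $L_2$.}
Now a covariate may act weakly for all values of the response, or strongly for a few of them. We therefore use many random windows, and give fewer rows to each successive one. Below, $X^{(j)}$ is $X$ with its $j$th coordinate redrawn from its conditional law given the other coordinates $X_{-j}$.

\begin{algorithm}[H]
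\caption{Estimation of $f$ (tuning in Section~\ref{sTuning})}\label{aGlobal}
\begin{enumerate}
\item Read the responses. Draw $y_1,\dots,y_J$ independently and uniformly in $[0,1]^{d_2}$.
\item For each $\ell\leq J$, put $\xi_i=K_{h_\ell}(y_\ell,Y_i)$ and read the rows $i\leq2n_\ell$ with $\xi_i\neq0$. For each $T$ of size $k$ and each $j\in T$, compute
\[
\hat g(u)=\frac1{n_\ell}\sum_{i\leq n_\ell}\frac{\xi_iK_{h_\ell}(u_T,X_{iT})}{f_{X_T}(X_{iT})},\qquad
D_i=\xi_i\big(\hat g(X_i)-\hat g(X_i^{(j)})\big)\quad(n_\ell<i\leq2n_\ell),
\]
and select $j$ if $\sum_iD_i>(2t_\ell\sum_iD_i^2)^{1/2}$.
\item Let $S$ be the selected set. If $|S|>k$, return $0$. Otherwise read the columns $S$ in the last $\lfloor n/2\rfloor$ rows. Return the average over these rows of $K_{h_1}(x_S,X_{iS})K_{h_1}(y,Y_i)/f_{X_S}(X_{iS})$, as a function of $(x,y)$.
\end{enumerate}
\end{algorithm}

\section{Theoretical results}\label{sResults}

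\subsection{Assumptions}
Let $0<s\leq p$, $L\geq2$, $d_2\geq1$, $1\leq k<d_1$ and $r=k+d_2$. We denote by $\F$ the set of conditional densities which satisfy the next two assumptions.

\begin{assp}[Sparsity]
There is a set $R$ of $k$ covariates such that $f(x,y)$ depends on $x$ only through $x_R$.
\end{assp}

\begin{assp}[Regularity]
We have $f\leq L$. With $q=\lceil s\rceil-1$, the restriction of $f$ to any segment parallel to an axis is of class $\mathcal C^q$, and its $q$th derivative is $(s-q)$-H\"older with constant $L$.
\end{assp}

Sparsity is required on the whole cube, whereas \citet{N18} requires it only near $w$. In dimension much larger than $\log n$, a small box around $w$ typically contains no observation.

\subsection{Conditions on $f_X$}
We use three conditions, with $0<\delta\leq1$.
\begin{enumerate}
\item[(A)] $f_X$ is known and takes values in $[\delta,1/\delta]$.
\item[(B)] $f_X$ is known, and the conditional density of each $X_j$ given $X_{-j}$ takes values in $[\delta,1/\delta]$.
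\item[(C)] For $|T|\leq2k$, the density $f_{X_T}$ takes values in $[\delta,1/\delta]$. The law of $X$ is otherwise arbitrary and unknown.
\end{enumerate}
The uniform design satisfies all these bounds. Under (B), the chain rule shows that $f_{X_T}$ takes values in $[\delta^{|T|},\delta^{-|T|}]$.

Unless stated otherwise, the constants $c,C,d_0$ depend only on $s,p,L,k,d_2,\delta$, and $c,C$ may change from line to line.

\subsection{Choice of the parameters}\label{sTuning}
Let $\alpha\in(0,1)$ be the allowed probability of failure.

\paragraph{Algorithm~\ref{aPoint}.}
The \emph{wide start} is $H_j=1$ for all $j$. In the \emph{fast start}, $H_0=1$ and, for $j\geq1$, $H_j$ is the largest dyadic bandwidth with $(dH_j)^j\leq d$. Both sequences are non-increasing. We set
\[
t=\log\frac{8d\log n}{\alpha},\qquad V_{j,h}=\frac{Lp^{2d_2}(2p^2)^j}{\delta N_hh^j},\qquad\lambda_{j,h}=3\sqrt{(j+1)\,t\,V_{j,h}},
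\]
and $\HH_j$ is the set of dyadic $h\leq H_j$ with $\lambda_{j,h}\leq3$. None of this depends on $s$ or $k$.

\paragraph{Algorithm~\ref{aGlobal}.}
Given a target accuracy $\eps\leq1$, let $J=\lfloor\eps^{-2}\rfloor$ and $\eps_\ell=\eps\sqrt\ell$. Let $h_\ell$ be the largest dyadic bandwidth with $h_\ell^s\leq\eps_\ell$, and set
\[
t_\ell=\log\frac{8kd^k\ell^2}{\alpha},\qquad m_\ell=\eps_\ell^{-2}\Big(t_\ell+\sqrt{t_\ell h_\ell^{-k}}\Big),\qquad n_\ell=\lceil m_\ell h_\ell^{-d_2}\rceil .
\]
When $\eps$ exceeds a small constant, the algorithm simply returns $0$.

\subsection{Main results}
Let $\mathcal E_w(n,B)$ be the infimum of the $\eps$ for which some procedure, for every $f\in\F$, has cost at most $B$ and satisfies $\PP(|\hat f(w)-f(w)|>\eps)\leq1/4$. Define $\mathcal E_2(n,B)$ in the same way with $\|\hat f-f\|_2$. Put
\[
\Psi_w=\Big(\frac{\log d}{n}\Big)^{\frac{s}{2s+r}}+\Big(\frac{d\log d}{B}\Big)^{\frac{s}{2s+k}},\qquad
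\Psi_2=n^{-\frac{s}{2s+r}}+\Big(\frac{d\sqrt{\log d}}{B}\Big)^{\frac{2s}{4s+k}}.
\]

\begin{theo}[Lower bounds]\label{tLower}
Let $X$ be uniform, $k\geq2$ and $d\geq d_0$. For all $n,B\geq1$ and all $w\in[0,1]^d$,
\[
\mathcal E_w(n,B)\geq c\min(\Psi_w,1),\qquad\mathcal E_2(n,B)\geq c\min(\Psi_2,1).
\]
This holds even if the responses are read for free. For procedures which choose their entries before seeing any data, the pointwise error is at least $c\min\{(d\log d/B)^{s/(2s+r)},1\}$.
\end{theo}

\begin{theo}[Estimation at a point]\label{tPoint}
Assume (A), $n\geq3$, $d\geq\log n$ and $n\leq B\leq nd$. With either start, Algorithm~\ref{aPoint} has cost at most $(d_2+L)B$. For every $f\in\F$, with probability at least $1-\alpha$,
\begin{equation}\label{eOracle}
|\hat f(w)-f(w)|\leq C\inf_{0<h\leq H_k}\bigg\{h^s+\sqrt{\frac{t}{nh^r}}+\sqrt{\frac{dt}{Bh^k}}\bigg\}.
\end{equation}
\end{theo}

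For fixed $\alpha$, $t$ is of order $\log d$. If $\Psi_w\leq1$, the wide start and $h=\Psi_w^{1/s}$ then give an error of order $\Psi_w$.

\begin{theo}[Unknown design]\label{tUnknown}
Let $n\leq B\leq nd$ and $y\in[0,1]^{d_2}$. There is a procedure, tuned with $s,k,L,\delta$, such that for every $f\in\F$ and every design satisfying (C), the cost is at most $CB$ and, with probability at least $1-1/n$,
\[
\sup_x|\hat f(x,y)-f(x,y)|\leq C\bigg\{\Big(\frac{\log(nd)}{n}\Big)^{\frac{s}{2s+r}}+\Big(\frac{d\log(nd)}{B}\Big)^{\frac{s}{2s+k}}\bigg\}.
\]
\end{theo}

\begin{theo}[Estimation in $L_2$]\label{tGlobal}
Assume (B), and $\min(n,B/d)\geq d^\kappa$ for some $\kappa>0$. For every $f\in\F$, Algorithm~\ref{aGlobal} with $\eps=\Psi_2$ has cost at most $C(n+B)$, and $\|\hat f-f\|_2\leq C\Psi_2$ with probability at least $1-\alpha$. Here the constants also depend on $\kappa$ and $\alpha$.
\end{theo}

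\begin{cor}[Minimax rates]\label{cRates}
Let $X$ be uniform, $k\geq2$, $\kappa>0$, $d\geq\max(d_0,\log n)$ and $\max(n,d^{1+\kappa})\leq B\leq nd$. Then, with constants which also depend on $\kappa$,
\[
\mathcal E_w(n,B)\asymp\Psi_w,\qquad\mathcal E_2(n,B)\asymp\Psi_2 .
\]
\end{cor}

At $B=nd$ the first terms of $\Psi_w$ and $\Psi_2$ dominate, and we call them the \emph{full-data rates}. By the last statement of Theorem~\ref{tLower}, running any estimator on a subsample of $B/d$ rows gives at best the pointwise exponent $s/(2s+r)$ in the budget. Reading the responses first improves it to $s/(2s+k)$.

\subsection{Complexity}

\begin{prop}\label{pTime}
\begin{enumerate}
\item Under the assumptions of Theorem~\ref{tPoint}, suppose that $f_X$ can be evaluated in time $O(d)$. Then Algorithm~\ref{aPoint} with the fast start runs in time $O(B)$, with a constant depending only on $p,L,\delta,d_2$.
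\item Under the assumptions of Theorem~\ref{tGlobal} and for uniform $X$, Algorithm~\ref{aGlobal} runs in time $O(n+d^{k-1}B)$.
\end{enumerate}
\end{prop}

A rate is \emph{attained} if the error is at most a constant multiple of it with probability at least $3/4$, for every $f\in\F$.

\begin{cor}[The ideal procedure]\label{cIdeal}
Let $X$ be uniform and $k\geq2$. In statements 1 and 2, let $n\to\infty$ with $\log n\leq d\leq n^{O(1)}$.
\begin{enumerate}
\item The full-data pointwise rate can be attained at cost $O(n)$ if and only if
\[
d=O\big((n/\log n)^{d_2/(2s+r)}\big).
\]
When $d_2=1$, the same condition is necessary and sufficient for attaining it in time $O(n)$.
\item Put $\gamma=(d_2+k/2)/(2s+r)$. The $L_2$ rate $n^{-s/(2s+r)}$, which is optimal even when $R$ is known, can be attained at cost $O(n)$ if and only if $d=O(n^\gamma/\sqrt{\log n})$.
\item In the setting of Corollary~\ref{cRates}, suppose that $d^{k-1}\Psi_w^{k/s}\leq1$. Then the minimax pointwise error among procedures of time at most $B$ is of order $\Psi_w$.
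\end{enumerate}
\end{cor}

Take for example $s=k=2$, a scalar response and a budget of order $n$, and ignore logarithms. The best pointwise error in time $O(n)$ is $n^{-2/7}$ for $d\leq n^{1/7}$, and $(d/n)^{1/3}$ for $n^{1/7}\leq d\leq n^{1/4}$. In $L_2$, reading $O(n)$ entries loses nothing up to $d=n^{2/7}$.

Outside the ranges of statements 1 and 3, our results are sharp for the number of entries read, and we do not claim that they are sharp for time. In $L_2$, Proposition~\ref{pTime} with $B=n/d^{k-1}$ gives the rate $n^{-s/(2s+r)}$ in time $O(n)$ when $d^k\sqrt{\log d}\leq n^\gamma$. The exact threshold for time in $L_2$ remains open, and so does the $L_2$ rate under an unknown design.

\section{Proofs}\label{sProofs}

\subsection{Outlines of the proofs}
The lower bounds follow from Lemma~\ref{lRead}. When $f\equiv1$, a typical column is read about $B/d$ times. The difficulty is that, under an alternative, the procedure may concentrate on promising columns. We show that it cannot recognize them, because each column belongs to many candidate sets whose likelihood ratios average out.

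For Theorem~\ref{tPoint}, thresholding removes every set which contains an irrelevant covariate and balances bias and variance on the others. Theorem~\ref{tUnknown} replaces the weights $1/f_X$ by a sample of control rows, and Lemma~\ref{lStab} turns small residual moments into a uniform bound. For Theorem~\ref{tGlobal}, Lemma~\ref{lTest} gives the level and the power of each test, and we show that every covariate of large influence is caught in some window.

\subsection{Intermediate results}

Let $\PP_0$ be the law under which all entries are independent and uniform. Let $\psi:[0,1]^{d_2}\to[-1,1]$, and call row $i$ \emph{active} if $\psi(Y_i)\neq0$. For each set $R$ of $k$ covariates, let $\mathcal G_R$ be a finite family of square integrable functions $G$ of $x_R$ such that $1+G(x_R)\psi(y)\geq0$ and
\begin{equation}\label{eZero}
\int G\,dx_j=0\quad\text{for every }j\in R .
\end{equation}
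Under $\PP_{R,G}$ the rows have density $1+G(x_R)\psi(y)$. Let $\bar\PP$ be the mixture obtained by drawing $R$ uniformly, and then $G$ uniformly in $\mathcal G_R$.

\begin{lem}[Sequential reading]\label{lRead}
Let $2\leq k<d_1$. Given a procedure, let $B_0$ be the expected number, under $\PP_0$, of covariate entries which it reads in active rows. For an integer $m\geq1$, put
\[
\chi=\max_R\ \frac1{|\mathcal G_R|^2}\sum_{G,G'\in\mathcal G_R}\exp\big(km|\langle G,G'\rangle|\big).
\]
Then every event $A$ determined by the output satisfies
\[
\bar\PP(A)\leq\PP_0(A)+\frac{kB_0}{d_1m}+(k+1)\sqrt{\frac{\chi}{d_1-1}} .
\]
\end{lem}

The lemma also applies to the model of \citet{CLS14} with $k=2$. Take $\psi\equiv1$, and let $1+G$ be the Gaussian copula density with correlation $\varrho\leq1/2$, so that $\|G\|_2^2=\varrho^2/(1-\varrho^2)$. For large $d_1$, detecting one correlated pair among $d_1$ variables then requires $c\,d_1\varrho^{-2}\log d_1$ adaptive measurements. For pairs, their lower bound is thus loose by a logarithm.

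\begin{lem}[Bias]\label{lBias}
Let $f\in\F$. Applying projections with bandwidths at most $h$ in any set of coordinates changes $f$ by at most $Ch^s$, uniformly on the cube.
\end{lem}

Fix a dyadic $h$. Let $\Pol_T$ be the space of functions of $x_T$ which, on each dyadic cube of side $h$, are polynomial of degree less than $p$ in each variable. For $|T|=k$, let $\Phi_T$ be its orthonormal product Legendre basis multiplied by $h^{-k/2}$. Each $\phi\in\Phi_T$ is supported in one cube and satisfies $|\phi|\leq Ch^{-k}$. For a function $u$ of $x$, we abbreviate $\E u(X)$ to $\E u$.

\begin{lem}[Stability]\label{lStab}
Assume (C) and $|R|=|T|=k$. Let $v=u_1-u_2$ with $u_1\in\Pol_R$ and $u_2\in\Pol_T$. If $|\E[v\phi]|\leq\eta$ for all $\phi\in\Phi_R\cup\Phi_T$, then $\|v\|_\infty\leq C\eta$.
\end{lem}

Since $X$ and $X^{(j)}$ are exchangeable,
\[
\langle u,v\rangle_j:=\E\big[u(X)\big(v(X)-v(X^{(j)})\big)\big]=\tfrac12\E\big[\big(u(X)-u(X^{(j)})\big)\big(v(X)-v(X^{(j)})\big)\big]
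\]
is a semi-inner product. Its seminorm satisfies $|u|_j^2=\E\Var(u(X)\mid X_{-j})\leq\E u^2$. We define the \emph{influence} of covariate $j$ at $y$ by $\Inf_j(y)=|f(\cdot,y)|_j^2$. It is at most $L^2$.

\begin{lem}[Tests]\label{lTest}
Assume (B), let $f\in\F$ and suppose that $2n_\ell\leq n$. Conditionally on $y_1,\dots,y_J$, the test $(\ell,T,j)$ of Algorithm~\ref{aGlobal} selects $j$
\begin{enumerate}
\item with probability at most $e^{-t_\ell}$ if $j\notin R$;
\item with probability at least $1-C/M$ if $T=R$ and $\Inf_j(y_\ell)\geq M\eps_\ell^2$, for any $M\geq C$.
\end{enumerate}
\end{lem}

Finally, we use Bernstein's inequality in the following form.

\begin{lem}[Bernstein]\label{lBern}
Let $\zeta_1,\dots,\zeta_N$ be i.i.d., with $|\zeta_1|\leq NV$ and $\E\zeta_1^2\leq NV$. If $V\tau\leq1$, their average is within $3\sqrt{V\tau}$ of $\E\zeta_1$ with probability at least $1-2e^{-\tau}$.
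\end{lem}

\subsection{Proofs of the main results}

\subsubsection{Proof of Theorem~\ref{tLower}}
Consider a procedure of cost at most $B$ when $f\equiv1$. We apply Lemma~\ref{lRead} with $m=1+\lfloor8kB_0/d_1\rfloor$ to families of alternatives for which $\chi\leq2\sqrt d$. For $d\geq d_0$ this gives $\bar\PP(A)\leq\PP_0(A)+1/4$.

Suppose that all the alternatives lie in $\F$, have uniform design, and are at distance at least $3\eps$ from the constant $1$ for the loss considered. Then the procedure cannot have error at most $\eps$ with probability $3/4$ throughout $\F$. Otherwise the event $A$ that its output is at distance more than $\eps$ from $1$ would satisfy $\PP_0(A)\leq1/4$ and $\bar\PP(A)\geq3/4$. It remains to construct the alternatives. Below, $a>0$ is a small constant.

\paragraph{At a point.} Let
\[
h=\min\Big\{\frac18,\ \max\Big\{\Big(\frac{\log d}n\Big)^{\frac1{2s+r}},\Big(\frac{d\log d}B\Big)^{\frac1{2s+k}}\Big\}\Big\}.
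\]
For each $z\in[0,1]$ there is a smooth function $\varphi_z$ on $[0,1]$ with $\varphi_z(z)=1$, $|\varphi_z|\leq1$, zero integral, support of measure at most $4h$, and $l$th derivative bounded by $C_lh^{-l}$. Indeed, take a non-negative symmetric bump of half-width $h$ centred at $z$. Subtract the suitable multiple, between $1/2$ and $1$, of the same bump shifted by $2h$ towards the middle of $[0,1]$.

Put $\psi(v)=\prod_l\varphi_{y_l}(v_l)$, and let $\mathcal G_R$ consist of the single function $G(u)=ah^s\prod_{j\in R}\varphi_{x_j}(u_j)$. Since $\int\psi=0$, the design is uniform and the conditional density is $f=1+G\psi$. It belongs to $\F$ for small $a$, and $f(w)-1=ah^s$.

A row is active with probability at most $(4h)^{d_2}$, so $B_0\leq\min\{B,d_1n(4h)^{d_2}\}$. By the choice of $h$,
\[
\log\chi\leq km\,a^2h^{2s}(4h)^k\leq Ca^2h^{2s+k}\big(1+\min\{B/d,\,nh^{d_2}\}\big)\leq Ca^2\log d .
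\]
Thus $\chi\leq\sqrt d$ for small $a$, and $\mathcal E_w\geq ah^s/3$.

If the entries are chosen before seeing any data, then $B_0\leq B(4h)^{d_2}$. The same computation applies with $h=\min\{1/8,(d\log d/B)^{1/(2s+r)}\}$.

\paragraph{In $L_2$.} Fix a smooth $\varphi\neq0$ with compact support in $(0,1)$, zero integral and $|\varphi|\leq1$. Let $h$ be the largest reciprocal of a positive integer with $h^{2s+k/2}\leq d\sqrt{\log d}/B$. Put $\psi(v)=\prod_l\varphi(v_l)$, and let $\mathcal G_R$ consist of the functions
\[
G_\sigma(u)=ah^s\sum_{\nu\in\{0,\dots,1/h-1\}^R}\sigma_\nu\prod_{j\in R}\varphi(u_j/h-\nu_j),\qquad\sigma_\nu=\pm1 .
\]
The design is again uniform, $1+G_\sigma\psi\in\F$ for small $a$, and $\|G_\sigma\psi\|_2=ah^s\|\varphi\|_2^r$. Moreover $\langle G_\sigma,G_{\sigma'}\rangle=a^2h^{2s+k}\|\varphi\|_2^{2k}\sum_\nu\sigma_\nu\sigma'_\nu$, where the sum has $h^{-k}$ independent signs. From $e^{|z|}\leq e^z+e^{-z}$, $\cosh z\leq e^{z^2/2}$ and $m\leq C(1+B/d)$, we get
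\[
\chi\leq2\exp\big(k^2m^2a^4h^{4s+k}/2\big)\leq2\exp(Ca^4\log d)\leq2\sqrt d
\]
for small $a$. This gives the second term of $\Psi_2$.

The first term is the classical bound with full data and known $R$. Place the same bumps in all $r$ coordinates of $(x_R,y)$, with $1/h=\lceil32n^{1/(2s+r)}\rceil$. The Varshamov--Gilbert lemma provides $2^{h^{-r}/8}$ elements of $\F$ at mutual distance at least $cah^s$. The Kullback--Leibler divergence of each corresponding sample from $\PP_0$ is at most $na^2h^{2s}\leq a^2h^{-r}$. For small $a$, Fano's lemma gives a probability of error at least $1/2$ \citep[Chapter 2]{T09}. \qed

\subsubsection{Proof of Theorem~\ref{tPoint}}
The expected number of opened rows is at most $nLb_0^{d_2}\leq LB/d$, which gives the cost.

\paragraph{Concentration.} For $|T|=j$, $\hat\theta_{T,h}$ is the average of the variables
\[
\zeta_i=\frac{K_{b_h}(y,Y_i)}{f_X(X_i)}\prod_{l\in T}\big(K_h(x_l,X_{il})-1\big).
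\]
By \eqref{eK}, both $|\zeta_i|$ and $\E\zeta_i^2$ are at most $nV_{j,h}$. Put $\theta_{T,h}=\E\zeta_i$. For $h\in\HH_j$, Lemma~\ref{lBern} gives $|\hat\theta_{T,h}-\theta_{T,h}|\leq\lambda_{j,h}$ with probability at least $1-2e^{-(j+1)t}$.

Since $V_{j,h}\geq1/(nh)$, each $h\in\HH_j$ is at least $1/n$, and so $|\HH_j|\leq3\log n$. All these inequalities therefore hold together, except with probability at most
\[
6\log n\sum_{j\geq0}d^je^{-(j+1)t}\leq\alpha .
\]
We work on the event where they hold.

\paragraph{Thresholding.} For all dyadic $h\leq H_j$, define $z_{T,h}$ from $\theta$ as $Z_{T,h}$ is defined from $\hat\theta$. The threshold $\lambda_{j,h}$ is non-increasing in $h$, so $|Z_{T,h}-z_{T,h}|\leq2\lambda_{j,h}$ for $h\in\HH_j$. The thresholded value $\tilde Z_{T,h}$ then lies between $0$ and $z_{T,h}$, and within $4\lambda_{j,h}$ of $z_{T,h}$. We put $\tilde Z_{T,h}=0$ for $h\notin\HH_j$.

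If $T\not\subset R$, integrating in a coordinate of $T\setminus R$ shows that $\theta_{T,h}=0$. Hence $\tilde Z_{T,h}=0$ for all $h$.

Now let $T\subset R$. Write $f_U$ for $f$ integrated over the covariates outside $U$, and put $\theta_T=\sum_{U\subset T}(-1)^{|T\setminus U|}f_U(x_U,y)$. M\"obius inversion gives $\sum_{T\subset R}\theta_T=f(w)$, and Lemma~\ref{lBias} gives $|\theta_{T,h}-\theta_T|\leq Ch^s$. Consequently
\[
f(w)=\sum_{T\subset R}\ \sum_{h\leq H_{|T|}}z_{T,h},
\]
where $|z_{T,h}|\leq C$ always, and $|z_{T,h}|\leq Ch^s$ when $h<H_{|T|}$. For $h\leq H_j$ outside $\HH_j$ we have $\lambda_{j,h}>3$. So in all cases
\[
|\tilde Z_{T,h}-z_{T,h}|\leq C\min\big(|z_{T,h}|,\lambda_{|T|,h}\big).
\]

\paragraph{Summation.} Fix a dyadic $h_*\leq H_k$; then $h_*\leq H_{|T|}$ for all $T\subset R$. The terms with $h<h_*$ contribute at most $Ch_*^s$. For $h\geq h_*$ we have $\lambda_{|T|,h}\leq C\sqrt{t/(N_{h_*}h^k)}$, and these bounds form a geometric series. Hence
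\[
|\hat f(w)-f(w)|\leq Ch_*^s+C\sqrt{t/(N_{h_*}h_*^k)} .
\]
Inequality \eqref{eOracle} follows from \eqref{eN}, after rounding $h$ down to a dyadic bandwidth. \qed

\subsubsection{Proof of Theorem~\ref{tUnknown}}
Let $\eta$ be the quantity in braces. We may assume that $\eta$ is below a small constant, since otherwise $\hat f=0$ will do. Take a dyadic $h$ with $\eta^{1/s}\leq h<2\eta^{1/s}$, and put $b=b_h$ and $N=\lfloor N_h\rfloor$. By \eqref{eN}, $N\leq n/2$ and $\log(nd)/(Nh^k)\leq C\eta^2$.

\paragraph{The procedure.} Split the table into two halves of $n'=\lfloor n/2\rfloor$ rows. In each half, read the responses, the rows with $Y_i\in I_b(y)$, and the first $N$ rows. The cost is at most $CB$. For a function $u$ of $x$, each half provides
\[
\hat Mu=\frac1{n'}\sum_{i\leq n'}K_b(y,Y_i)u(X_i),\qquad\hat Eu=\frac1N\sum_{i\leq N}u(X_i).
\]
With the first half, and for each $T$ of size $k$, find $\hat u_T\in\Pol_T$ such that $\hat E(\hat u_T\phi)=\hat M\phi$ for all $\phi\in\Phi_T$. Discard $T$ if this system is singular or if $\|\hat u_T\|_\infty>L+1$. With the second half, choose among the remaining sets a minimizer $\hat T$ of
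\[
\Delta_T=\max_{|T'|=k}\ \max_{\phi\in\Phi_{T'}}|\hat M\phi-\hat E(\hat u_T\phi)| .
\]
Return $\hat f(\cdot,y)=\hat u_{\hat T}$, or $0$ if no set remains.

\paragraph{Analysis.} Put $g(x)=\int K_b(y,v)f(x,v)\,dv$ and $g_0=K_hg\in\Pol_R$. By Lemma~\ref{lBias}, both are uniformly within $C\eta$ of $f(\cdot,y)$. For a basis function $\phi$ and a fixed $u$ with $\|u\|_\infty\leq C$, Lemma~\ref{lBern} applies with $V=C/(Nh^k)$. Taking for $\tau$ a large multiple of $\log(nd)$, we obtain
\begin{equation}\label{eMom}
|\hat M\phi-\E[g\phi]|+|\hat E(u\phi)-\E[u\phi]|\leq C\eta
\end{equation}
with probability at least $1-4e^{-\tau}$. There are at most $Cnd^k$ basis functions. So with probability at least $1-1/n$, \eqref{eMom} holds for all $\phi$ in the following cases: in the first half, for $u=g_0$ and for $u=h^k\phi'$ with $\phi'$ any basis function; in the second half, by conditioning on the first, for every remaining $\hat u_T$.

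In the basis $(h^k\phi)_{\phi\in\Phi_R}$, the system defining $\hat u_R$ has one block of size $p^k$ for each cube. By \eqref{eMom}, each block is within $C\eta$ of the matrix $(\E[h^k\phi\phi'])$, whose eigenvalues are at least $\delta$. The blocks thus have bounded inverses. Moreover
\[
|\hat E((\hat u_R-g_0)\phi)|=|\hat M\phi-\hat E(g_0\phi)|\leq C\eta\qquad(\phi\in\Phi_R).
\]
Hence $\|\hat u_R-g_0\|_\infty\leq C\eta$. In particular $R$ is not discarded, and $\Delta_{\hat T}\leq\Delta_R\leq C\eta$. By \eqref{eMom} again, $|\E[(g_0-\hat u_{\hat T})\phi]|\leq C\eta$ for every basis function $\phi$. Lemma~\ref{lStab} concludes the proof. \qed

\subsubsection{Proof of Theorem~\ref{tGlobal}}
We may assume that $\eps=\Psi_2$ is below a small constant. The assumption on $(n,d,B)$ bounds $\eps$ by a constant times a negative power of $d$. Hence $\log d\leq C\log(1/\eps)$, and $t_\ell\leq C\log(1/\eps)$ for $\ell\leq J$.

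\paragraph{Cost.} We have
\begin{equation}\label{eSum}
\sum_{\ell\leq J}m_\ell\leq C\eps^{-2}\log^2\frac1\eps+C\eps^{-2-\frac k{2s}}\sum_{\ell\geq1}\ell^{-1-\frac k{4s}}\sqrt{t_\ell}\leq C\eps^{-2-\frac k{2s}}\sqrt{\log d}\leq\frac{CB}d .
\end{equation}
Since $\eps$ is small and $\eps\geq n^{-s/(2s+r)}$, it follows that
\begin{equation}\label{eRows}
\sum_{\ell\leq J}n_\ell\leq C\eps^{-2-\frac k{2s}-\frac{d_2}s}\sqrt{\log(1/\eps)}\leq\tfrac14\eps^{-2-\frac rs}\leq\frac n4 .
\end{equation}
Step 2 therefore uses only the first half of the table. It opens on average at most $\sum_\ell2n_\ell Lh_\ell^{d_2}\leq CB/d$ rows. The total cost is at most $C(n+B)$.

\paragraph{Selection.} By Lemma~\ref{lTest}, $\PP(S\not\subset R)\leq kd^k\sum_\ell e^{-t_\ell}\leq\alpha/4$. Let $M\geq L^2$ be a large constant, and let $j\in R$ satisfy $\int\Inf_j\geq M(M+1)\eps^2$. For $\ell>J$ we have $M\ell\eps^2>L^2\geq\Inf_j$. Hence
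\[
\sum_{\ell\leq J}\PP\big(\Inf_j(y_\ell)\geq M\ell\eps^2\big)=\int\Big\lfloor\frac{\Inf_j(y)}{M\eps^2}\Big\rfloor dy\geq M .
\]
These events are independent, so one of them occurs with probability at least $1-e^{-M}$. Applying Lemma~\ref{lTest} to the first such $\ell$ gives $\PP(j\notin S)\leq e^{-M}+C/M$, which is at most $\alpha/(4k)$ for large $M$. Thus, with probability at least $1-\alpha/2$,
\begin{equation}\label{eSel}
S\subset R\qquad\text{and}\qquad\int\Inf_j\leq C\eps^2\quad\text{for all }j\in R\setminus S .
\end{equation}

\paragraph{Estimation.} Condition on a set $S$ satisfying \eqref{eSel}; it is independent of the rows used in step 3. Let $f_S$ be $f$ integrated over the covariates outside $S$. For $j\in R$, the joint density of $X_R$ and of the redrawn $j$th coordinate is at least $\delta^{k+1}$. The Efron--Stein inequality for the Lebesgue measure then gives
\[
\|f-f_S\|_2^2\leq\delta^{-k-1}\sum_{j\in R\setminus S}\int\Inf_j\leq C\eps^2 .
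\]
Put $\bar f(x,y)=\E[f(X,y)\mid X_S=x_S]$. For each $y$, this is the best approximation of $f(\cdot,y)$ by a function of $x_S$ in $L_2(f_X)$. Hence $\|f-\bar f\|_2^2\leq\delta^{-2k}\|f-f_S\|_2^2$.

The estimator has mean $K_{h_1}\bar f$, and its integrated variance is at most $C/(nh_1^r)\leq C\eps^2$. Since $K_{h_1}$ is an orthogonal projection, Lemma~\ref{lBias} gives
\[
\|K_{h_1}\bar f-f\|_2\leq\|\bar f-f\|_2+\|K_{h_1}f-f\|_2\leq C\eps .
\]
Markov's inequality at level $\alpha/2$ ends the proof. \qed

\subsubsection{Proof of Proposition~\ref{pTime}}
1. Scanning the responses, reading the opened rows and evaluating $f_X$ on them takes time $O(B)$. For each opened row and each dyadic $h\geq1/n$, form the list $S_{i,h}=\{l:X_{il}\in I_h(x_l)\}$ by filtering $S_{i,2h}$. The density of a row is at most $L/\delta$ and $d\geq\log n$, so this takes time at most $C(B/d)\sum_h(1+dh)=O(B)$.

Row $i$ contributes to $\hat f_{U,h}$ only if $U\subset S_{i,h}$. The paths $\HH_j$ decrease with $j$, so we need $\hat f_{U,h}$ only for $h\in\HH_{|U|}$. The empty set takes time $O((B/d)\log n)=O(B)$. Let $j\geq1$ and $h\in\HH_j$. The expected number of pairs $(i,U)$ with row $i$ opened, $U\subset S_{i,h}$ and $|U|=j$ is at most
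\[
n\binom{d_1}j\frac L\delta\,b_0^{d_2}h^j\leq\frac{LB}{\delta d}\,\frac{(dh)^j}{j!}\leq\frac{LB}{\delta\,j!}\Big(\frac h{H_j}\Big)^j .
\]
Also, $h\in\HH_j$ implies $h^{-j}\leq N_h\leq B/d$. The number of sets of size $j$ is therefore at most
\[
\frac{d^j}{j!}\leq\frac{dH_j^{-j}}{j!}\leq\frac B{j!}\Big(\frac h{H_j}\Big)^j .
\]
Each pair takes time $O(j)$ and each set takes time $O(j2^j)$. Summing over dyadic $h\leq H_j$, and then over $j\geq1$, gives $O(B)$.

2. By \eqref{eRows}, finding the rows of all the windows takes time $O(n)$. Store the coefficients of $\hat g$ in an array indexed by the cubes, of size $O(n)$, and reset the used cells after each test. One test at window $\ell$ then takes time $O(m_\ell)$. By \eqref{eSum}, all the tests take time $O(d^{k-1}B)$. Step 3 computes the coefficients of $\hat f$ in time $O(n)$. \qed

\subsubsection{Proofs of Corollaries~\ref{cRates} and~\ref{cIdeal}}
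All the lower bounds come from Theorem~\ref{tLower}, since time dominates cost. For the upper bounds take $\alpha=1/4$, so that $t\asymp\log d$.

Corollary~\ref{cRates} follows from Theorem~\ref{tPoint} with the wide start, and from Theorem~\ref{tGlobal}. To reduce a cost $C_0B$ to $B$, use $n'=\lfloor n/C_0\rfloor$ rows and the budget $Bn'/n$. As $n\geq B/d\geq d^\kappa$ is large, this changes the rates only by constants, and Theorem~\ref{tGlobal} still applies with $\kappa/2$. Statement 3 of Corollary~\ref{cIdeal} is obtained in the same way from the fast start and Proposition~\ref{pTime}, because its assumption gives $\Psi_w^{1/s}\leq2H_k$.

For statement 1, let $B\asymp n$ and $h=(\log d/n)^{1/(2s+r)}$, which tends to $0$. The second term of $\Psi_w$ is $O(h^s)$ if and only if $dh^{d_2}=O(1)$, and this is equivalent to the stated condition. When it holds, \eqref{eOracle} with $B=n$ and the wide start gives the rate $h^s$. If moreover $d_2=1$, then $h=O(1/d)=O(H_k)$ for the fast start, which therefore attains the same rate in time $O(n)$.

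For statement 2, with $B\asymp n$, the second term of $\Psi_2$ is $O(n^{-s/(2s+r)})$ if and only if $d\sqrt{\log d}=O(n^\gamma)$. This is again the stated condition. When it holds, Theorem~\ref{tGlobal} applies with $B=n$, because $\gamma<1$. \qed

\subsection{Proofs of the lemmas}

\subsubsection{Proof of Lemma~\ref{lRead}}
We give the procedure all the responses at the start, and we assume that it never reads an entry twice. We say that it \emph{visits} $(i,R)$ when it first asks for an entry of row $i$ in a column of $R$. Let $\mathcal I_R$ be the set of the first $km$ active rows visited in this way, or of all of them if there are fewer.

\paragraph{Step 1: truncated alternatives.} Under $\PP_{R,G}$, the responses and the covariates outside $R$ are independent and uniform. Given them, the blocks $X_{iR}$ are independent, with densities $1+G\psi(Y_i)$. We may thus draw each block at the moment when it is visited.

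Define $\Q_{R,G}$ by drawing in this way the blocks of the rows of $\mathcal I_R$, and all the other blocks uniformly. By the chain rule, its density with respect to $\PP_0$ is
\[
\Lambda_{R,G}=\prod_{i\in\mathcal I_R}\big(1+G(X_{iR})\psi(Y_i)\big).
\]
The runs under $\PP_{R,G}$ and $\Q_{R,G}$ can be coupled so that they agree until a $(km+1)$th active row is visited. Let $E_j$ be the event that column $j$ is read in more than $m$ active rows. Such a visit implies $E_j$ for some $j\in R$. Therefore
\begin{equation}\label{eCouple}
\PP_{R,G}(A)\leq\Q_{R,G}(A)+\sum_{j\in R}\Q_{R,G}(E_j).
\end{equation}

\paragraph{Step 2: orthogonality.} Fix $(R,G)$ and $(R',G')$, and work under $\PP_0$. Consider the filtration which starts with the responses and the randomization, and which reveals at each query the requested entry. In addition, it reveals the whole block $X_{iR}$ at the visit of $(i,R)$, and the whole block $X_{iR'}$ at the visit of $(i,R')$. Each query is determined by the past. Given the past, the unrevealed entries are independent and uniform. We follow the product of those factors of $\Lambda_{R,G}\Lambda_{R',G'}$ which have appeared so far. All the factors are non-negative, and there are at most $nd$ queries.

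Suppose that $R\neq R'$. The two sets have the same size, so neither contains the other. Just before row $i$ enters $\mathcal I_R$, its entries in $R\setminus R'$ are unrevealed. By \eqref{eZero}, integrating over one of them turns the new factor into $1$. The same holds with $R$ and $R'$ exchanged. If row $i$ enters both sets at the same query, integrate first over a coordinate of $R\setminus R'$, which appears in one factor only, and then over a coordinate of $R'\setminus R$. The running product is thus a martingale, and
\[
\E_0[\Lambda_{R,G}\Lambda_{R',G'}]=1 .
\]
Suppose that $R=R'$. Each row entering $\mathcal I_R$ brings two factors, whose product has conditional mean $1+\psi(Y_i)^2\langle G,G'\rangle\leq e^{|\langle G,G'\rangle|}$. Dividing by this last number at each entry yields a supermartingale. There are at most $km$ entries, so
\[
\E_0[\Lambda_{R,G}\Lambda_{R,G'}]\leq\exp\big(km|\langle G,G'\rangle|\big).
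\]

\paragraph{Step 3: averaging.} Let $\Lambda_R$ and $\Q_R$ be the averages over $G\in\mathcal G_R$. By Step 2, under $\PP_0$ the variables $\Lambda_R$ are uncorrelated, with mean $1$ and variance at most $\chi$. For any family $\mathcal S$ of sets and any event $E$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eAvg}
\frac1{|\mathcal S|}\sum_{R\in\mathcal S}\Q_R(E)\leq\PP_0(E)+\sqrt{\chi/|\mathcal S|}.
\end{equation}
The family $\mathcal S_j$ of the sets containing $j$ has $\binom{d_1-1}{k-1}\geq d_1-1$ elements; this is where $k\geq2$ is used. Markov's inequality gives $\sum_j\PP_0(E_j)\leq B_0/m$. Hence
\[
\binom{d_1}k^{-1}\sum_R\sum_{j\in R}\Q_R(E_j)=\frac k{d_1}\sum_{j=1}^{d_1}\frac1{|\mathcal S_j|}\sum_{R\in\mathcal S_j}\Q_R(E_j)\leq\frac{kB_0}{d_1m}+k\sqrt{\frac\chi{d_1-1}} .
\]
It remains to average \eqref{eCouple}, and to apply \eqref{eAvg} to the event $A$ and the family of all sets. \qed

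\subsubsection{Proof of Lemma~\ref{lBias}}
Projections in the covariates outside $R$ act as the identity. Along any other coordinate, on an interval of length at most $h$, $f$ is within $Lh^s$ of a Taylor polynomial of degree less than $p$. The projection reproduces this polynomial and, by \eqref{eK}, has norm at most $p$ for the uniform norm. It therefore changes $f$ by at most $(1+p)Lh^s$. A telescoping sum over at most $r$ coordinates gives the bound $rp^{r-1}(1+p)Lh^s$. \qed

\subsubsection{Proof of Lemma~\ref{lStab}}
Any $u\in\Pol_R$ can be written as $\sum_{\phi\in\Phi_R}h^k\langle u,\phi\rangle\phi$, and $\sum_\phi h^k|\langle u,\phi\rangle|\leq C\|u\|_1$. The same holds for $T$. Thus
\begin{equation}\label{eL1}
|\E[vu]|\leq C\eta\|u\|_1\qquad\text{for all }u\in\Pol_R\cup\Pol_T .
\end{equation}
Let $Q\subset[0,1]^{d_1}$ be the set where $x_{R\cap T}$ lies in a given dyadic cube of side $h$; it is the whole cube if $R\cap T=\emptyset$. Write $|Q|$ for its volume, and $\|\cdot\|_Q$ for the $L_2$ norm under the uniform probability on $Q$. Let $u_0$ be the integral of $u_1$ over the coordinates in $R\setminus T$. Put
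\[
v_1=(u_1-u_0)\ind_Q\in\Pol_R,\qquad v_2=(u_2-u_0)\ind_Q\in\Pol_T .
\]
The function $v_1$ has zero integral over $x_{R\setminus T}$, on which $v_2$ does not depend. So $\|v\|_Q^2=\|v_1\|_Q^2+\|v_2\|_Q^2$. By (C) and \eqref{eL1},
\[
\delta|Q|\,\|v\|_Q^2\leq\E[v^2\ind_Q]=\E[vv_1]-\E[vv_2]\leq C\eta|Q|\,\|v\|_Q .
\]
Hence $\|v_1\|_Q$ and $\|v_2\|_Q$ are at most $C\eta$.

Now let $Q'\subset Q$ be the set where $x_R$ lies in a given dyadic cube of side $h$. Since $v_2$ does not depend on $x_{R\setminus T}$, we have $\|v_2\|_{Q'}=\|v_2\|_Q$. Therefore
\[
\delta|Q'|\,\|v_1\|_{Q'}^2\leq\E[vv_1\ind_{Q'}]+\E[v_2v_1\ind_{Q'}]\leq|Q'|\,\|v_1\|_{Q'}\big(C\eta+\delta^{-1}\|v_2\|_Q\big),
\]
and so $\|v_1\|_{Q'}\leq C\eta$. On $Q'$, $v_1$ is a polynomial of bounded degree in $k$ variables. Equivalence of norms gives $|v_1|\leq C\eta$ there. The same argument with cubes in $x_T$ bounds $v_2$, and $v=v_1-v_2$ on $Q$. \qed

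\subsubsection{Proof of Lemma~\ref{lTest}}
1. If $j\notin R$, the joint law of $(X,X^{(j)},Y)$ is unchanged when $X$ and $X^{(j)}$ are swapped. Given $\hat g$, the $D_i$ are thus independent and symmetric. Hoeffding's inequality, applied conditionally on the $|D_i|$, gives the bound $e^{-t_\ell}$.

2. Write $h,m,t$ for $h_\ell,m_\ell,t_\ell$, and put $\rho^2=\Inf_j(y_\ell)\geq M\eps_\ell^2$. Let $g(x)=\E[\xi_i\mid X_i=x]$. It is a function of $x_R$, and $\hat g$ has mean $\bar g=K_hg$. By Lemma~\ref{lBias}, $g$ and $\bar g$ are uniformly within $C\eps_\ell$ of $f(\cdot,y_\ell)$. For large $M$, this gives
\[
\langle g,\bar g\rangle_j\geq\rho^2/2,\qquad|g|_j\leq2\rho,\qquad|\bar g|_j\leq2\rho .
\]
By \eqref{eK}, $\E[\xi_i^2\mid X_i]\leq Ch^{-d_2}$. For $u\in\Pol_R$, $\langle u,\hat g\rangle$ is the average of the $n_\ell$ variables $\xi_iu(X_i)/f_{X_R}(X_{iR})$. Since $n_\ell h^{d_2}\geq m$, we obtain
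\[
\Var\langle u,\hat g\rangle\leq C\|u\|_2^2/m .
\]
We use this twice. First, the linear form $\langle g,\cdot\rangle_j$ has norm at most $C\rho$ on $(\Pol_R,\|\cdot\|_2)$, so $\Var\langle g,\hat g\rangle_j\leq C\rho^2/m$. Second, summing over an orthonormal basis gives $\E\|\hat g-\bar g\|_2^2\leq Ch^{-k}/m$, whence $\E|\hat g|_j^2\leq C(\rho^2+h^{-k}/m)$.

Put $\bar D=n_\ell^{-1}\sum_iD_i$ and $\Sigma=n_\ell^{-2}\sum_iD_i^2$. The definition of $m$ gives $t/m\leq\eps_\ell^2$ and $th^{-k}/m^2\leq\eps_\ell^4$. Therefore
\[
t\,\E\Sigma\leq\frac{Ct}m\,\E|\hat g|_j^2\leq C(\rho^2\eps_\ell^2+\eps_\ell^4)\leq\frac{C\rho^4}M .
\]
Given $\hat g$, the $D_i$ are i.i.d.\ with mean $\langle g,\hat g\rangle_j$. Since $t\geq1$, it follows that
\[
\E\bar D\geq\rho^2/2,\qquad\Var\bar D\leq\E\Sigma+\Var\langle g,\hat g\rangle_j\leq C\rho^4/M .
\]
By the inequalities of Chebyshev and Markov, $\bar D>\rho^2/4\geq\sqrt{2t\Sigma}$ with probability at least $1-C/M$. On this event $j$ is selected. \qed

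\end{document}
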